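# NONPARAMETRIC $n^{-1/2}$-CONSISTENT ESTIMATION FOR TRANSFORMATION MODELS WITH A SMOOTH NONMONOTONE LINK

Claude

*Autonomous unpublished manuscript*

We study the model
$$Y=g(Z+\varepsilon),$$
where the link $g$ and the error distribution $F$ are both unknown and $g$ need not be monotone. The design density is locally bounded away from zero on the whole line, and the error density has bounded variation. The link tends to infinity in absolute value, obeys known growth bounds and known Hölder bounds of order $s\ge2$, and crosses some level only once or twice, with nonzero slope.

Under these conditions a single minimum distance estimator has the following properties, uniformly on finite intervals. It estimates the increments of $F$ at the rate $n^{-1/2}$. It estimates any piecewise monotone link at the rate $n^{-1/2}$ if $s\ge3$, even with normal errors. If the derivative of order $\alpha-1$ of the error density is piecewise smooth and has a jump, the number of oscillations may be unlimited, and the rate for $g$ is $n^{-1/2}+(\log n/n)^{s/(2\alpha+1)}$. This is minimax for $\alpha\ge2$ under a tail condition. The main tool is an inequality that bounds the uniform distance between two smooth functions linearly by a very weak distance between their level sets.

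*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* General transformation models, Berkson errors, blind deconvolution, level sets, minimum distance, minimax rate.

## 1. Introduction.

In the general transformation model, $\Lambda(Y)=Z+\varepsilon$ for an unknown increasing function $\Lambda$, an index $Z=\mathbf X\boldsymbol\beta$ and an independent error with unknown distribution $F$. With $g=\Lambda^{-1}$ the model reads
$$Y=g(Z+\varepsilon).\tag{1}$$
Horowitz (1996) and Ye and Duan (1997) found that both unknown functions can be estimated at the parametric rate. Later work removed the smoothing step [Chen (2002)] and replaced the index by a nonparametric function [Chiappori, Komunjer and Kristensen (2015), Colling and Van Keilegom (2019)]. These methods match ranks, quantiles or derivatives of conditional distributions, and all need a monotone link. This paper asks whether the rate itself depends on monotonicity.

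There is reason to think that it does. Without monotonicity, (1) is a Berkson errors-in-variables model with an exactly observed response. The nonparametric estimators for Berkson models deconvolve $E(Y\mid Z)$. They tolerate additive noise in the response, but they take $F$ as known and converge more slowly than $n^{-1/2}$. For normal errors their rates are logarithmic [Delaigle, Hall and Qiu (2006), Meister (2009, 2010)]. Schennach (2013) allows an unknown $F$ with the help of an instrument and proves consistency. Model (1) is also the pre-additive noise model of Shen and Meinshausen (2025), whose extrapolation theory again uses monotone links.

We show that the parametric rate does not require monotonicity. We assume that the design covers the line, that $F$ has a density of bounded variation, and that $g$ satisfies known growth bounds and smoothness bounds of order $s\ge2$. Monotonicity is replaced by the condition that one level is crossed only once or twice, with nonzero slope. On every finite interval the following then hold.

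1. The increments of $F$ are estimable at the rate $n^{-1/2}$.
2. A piecewise monotone link is estimable at the rate $n^{-1/2}$ in the uniform norm if $s\ge3$, however smooth the error density is. The turning points are unknown and may be degenerate.
3. If the derivative of order $\alpha-1$ of the error density is piecewise smooth and has a jump, the link may oscillate arbitrarily. It is still estimable at the rate $n^{-1/2}$ when $s>\alpha+1/2$. For $\alpha\ge2$ and regular tails this threshold is exact, and we find the minimax rate on both sides of it.

To our knowledge, no $n^{-1/2}$-consistent estimator of a nonparametric nonmonotone link has been given before, even for known $F$.

The reason for these rates is that the data give a blurred image of every level set of $g$, and not only of $g$ itself. A single step function with finitely many separated jumps can be deconvolved at the rate $n^{-1/2}$ [Boysen, Bruns and Munk (2009)]. That fact is not enough here. The blur is unknown, the end points of the level sets merge at every turning point, and their number may be unbounded. Theorem 5 shows that the loss from crowded end points is offset by the flatness that crowding forces on a smooth function.

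Several ingredients are borrowed. Estimating $F$ by counting observations below shifted curves is the idea of Ye and Duan (1997). We eliminate $F$ between two levels by the cross relation of blind channel identification [Xu, Liu, Tong and Kailath (1995)]. Testing a function against a polynomial with the same sign changes is classical [Krein and Nudel'man (1977)]. The estimator follows Wolfowitz (1957), with a multiscale weighting in the spirit of Dümbgen and Spokoiny (2001). The lower bounds match moments, as is done for mixtures [Heinrich and Kahn (2018)].

Section 2 defines the estimator, with $Z$ treated as observed. Section 3 states the results, Section 4 gives examples and Section 5 treats an estimated index. All proofs are in the Appendix.

## 2. The basic algorithm.

For a link $g$ and any distribution $F$, define a measure on the plane by
$$P_{g,F}\psi=\iint\psi\big(z,g(z+e)\big)\,F(de)\,dz=\iint\psi\big(t-e,g(t)\big)\,F(de)\,dt.\tag{2}$$
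This is the law of $(Z,Y)$ with the design replaced by Lebesgue measure. It is unchanged when $(g,\varepsilon)$ is replaced by the translate $(g(\cdot+c),\varepsilon-c)$.

To see which test functions $\psi$ are needed, suppose that each level in $J=[y_-,y_+]$ is crossed exactly once, at $t_1(y)$. For a bounded $v$ with compact support, let
$$\psi_0(z,y)=v\big(t_1(y)-z\big)\,\omega(y)\,1(y\in J),\qquad \Omega=\int_J\omega\,|t_1'|\,dy.$$
With $\omega=1$, (2) gives $P_{g,F}\psi_0=\Omega\int v\,dF$. When $v$ is an indicator, this is a form of the shifted median identity of Ye and Duan.

Suppose instead that $\{g\le y\}=[t_2(y),t_1(y)]$ for $y\in J$. Put $\ell=t_1-t_2$, take $\omega=\ell'/|t_2'|$, and let
$$\psi_\pm(z,y)=v\big(t_1(y_\pm)-z\big)\,1(y\le y_\pm).$$
Write $V(x)=\int v(x+e)F(de)$. Then (2) gives
$$P_{g,F}\psi_0=\Omega V(0)+\int_{\ell(y_-)}^{\ell(y_+)}V(x)\,dx,\qquad P_{g,F}\psi_\pm=\int_0^{\ell(y_\pm)}V(x)\,dx.$$
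The second branch can therefore be removed exactly:
$$P_{g,F}(\psi_0-\psi_++\psi_-)=\Omega\int v\,dF\qquad\text{for every }F.\tag{3}$$
If it is $\{g\ge y\}$ that is a finite interval, change the sign of $Y$. For one crossing, (3) holds with $\psi_\pm=0$.

Once $F$ is known, rectangles give blurred level sets. If $F$ has density $f$, then
$$P_{g,F}\big(I\times(y,\infty)\big)=\int(1_I*f)(t)\,1\big(g(t)>y\big)\,dt.\tag{4}$$
Our estimator matches all test functions of these two kinds at once.

Fix a real $s\ge2$ and let $q=\lceil s\rceil-1$. The Hölder norm $\|g\|_{s,I}$ is the maximum of $\sup_I|g^{(j)}|$, $0\le j\le q$, and the Hölder constant of order $s-q$ of $g^{(q)}$ on $I$. Given constants $M_1\le M_2\le\cdots$, let
$$\mathcal G=\big\{g:\ \|g\|_{s,[-j,j]}\le M_j\ \text{ and }\ |g(t)|\ge j\text{ for }|t|\ge M_j,\ \ j=1,2,\dots\big\}.$$

**(A1)** Divide the line into bins $[jb,(j+1)b)$, where $b=1/\lceil n^{1/2}\rceil$. Let $B_i$ be the bin containing $Z_i$ and $N_i$ the number of observations in it. Set
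$$\hat P\psi=\sum_{i=1}^n\frac1{N_i}\int_{B_i}\psi(z,Y_i)\,dz.$$
For $A=1,2,\dots$, let $n_A$ be $b^{-1}$ times the smallest bin count in $[-A,A)$.

**(A2)** Consider the functions
$$\psi(z,y)=v\big(\lambda(y)-z\big)\,\omega(y)\,1(y\in J)\,1(|z|\le A).\tag{5}$$
Here $J$ is any interval. The functions $\lambda$ and $\omega$ are constant on each side of $[-A,A]$, and their Hölder norms of orders 2 and 1, respectively, are at most $A$.

Let $\Psi_A$ consist of those $\psi$ for which $v$ is the indicator of an interval. Let $\Psi_{A,r}$ consist of those for which $|v|\le r$ and $v$ has Lipschitz constant at most 1, together with the indicators of rectangles $I\times J$ with $I\subset[-A,A]$ and $|I|\le r$. With $\varpi(r)=\{r(1+\log(1/r))\}^{1/2}$, define for a signed measure $P$
$$\|P\|_A=\sup_{\Psi_A}|P\psi|+\max_r\ \sup_{\Psi_{A,r}}\frac{|P\psi|}{\varpi(r)},$$
where $r$ runs over the powers of $1/2$ in $[n^{-1/3},1]$.

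**(A3)** Choose $\hat g\in\mathcal G$ and a distribution $\hat F$ that minimize, to within 1, the criterion
$$\mathcal C_n(g,F)=\sup_A\ 2^{-A}n_A^{1/2}\,\|\hat P-P_{g,F}\|_A.$$

**(A4)** To fix the location, translate the fitted pair so that the largest solution of $\hat g(t)=y_0$, if there is one, is $t=0$. The level $y_0$ is that of Assumption 4 below.

REMARK. The level $y_0$ enters only through the choice of origin. The fit uses no information on the shape of $g$ or the smoothness of $F$. Any choice in (A3) will do, and probabilities are outer probabilities if necessary.

## 3. Theoretical results.

We work under the following conditions.

ASSUMPTION 1. The $(Z_i,Y_i)$ are independent copies from (1), with $\varepsilon$ independent of $Z$. The density of $Z$ is fixed, bounded, and bounded away from zero on every finite interval.

ASSUMPTION 2. $F$ has a density $f$ of bounded variation.

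ASSUMPTION 3. $g\in\mathcal G$.

ASSUMPTION 4. The equation $g(t)=y_0$ has one or two solutions, and $g'\ne0$ at each. The largest solution is $t=0$.

The last sentence is only a normalization. Call a set of pairs $(g,F)$ satisfying Assumptions 2–4 a *regular family* if the total variations of the densities are bounded and the set is compact, for locally uniform convergence of $g$ and weak convergence of $F$. A single pair is a regular family. Throughout, $T<\infty$ is arbitrary.

**THEOREM 1.** *Under Assumptions 1–4, uniformly over any regular family,*
$$\sup_{|x|,|x'|\le T}\big|\{\hat F(x)-\hat F(x')\}-\{F(x)-F(x')\}\big|=O_P(n^{-1/2}).$$
*If $y_0$ is crossed once, then also $\sup_{|x|\le T}|\hat F(x)-F(x)|=O_P(n^{-1/2})$.*

Turning points are points that divide the line into intervals on which $g$ is weakly monotone. Let $\mathcal G_k$ be the set of links in $\mathcal G$ that need at most $k$ of them.

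**THEOREM 2.** *Under Assumptions 1–4,*
$$\sup_{|t|\le T}|\hat g(t)-g(t)|=O_P(n^{-1/2})$$
*in each of the following cases.*

(a) *$s\ge3$, and $g$ has finitely many turning points in each finite interval. The bound is uniform over regular families whose turning points are at least a fixed distance apart.*

(b) *$s\ge k+1$, $g\in\mathcal G_k$, and the minimization in (A3) is restricted to $\mathcal G_k$. The bound is uniform over all regular families with links in $\mathcal G_k$.*

Theorem 2 asks nothing of the characteristic function of the error, which may vanish or decay arbitrarily fast. The next theorem instead asks nothing of the turning points. Say that $f$ has *order* $\alpha\in\{1,2,\dots\}$ if its distributional derivative $f^{(\alpha)}$ is the sum of an integrable function and a nonzero finite combination of point masses.

**THEOREM 3.** *Let Assumptions 1–4 hold and let $f$ have order $\alpha$. Then, uniformly over any regular family with this error distribution,*
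$$\sup_{|t|\le T}|\hat g(t)-g(t)|=O_P(R_n),\qquad R_n=n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{s/(2\alpha+1)}.\tag{6}$$
*In particular, $\hat g$ is $n^{-1/2}$-consistent if $s>\alpha+1/2$.*

The estimator does not use $\alpha$. The lower bounds hold even when $F$ is known.

**THEOREM 4.** *Fix a design satisfying Assumption 1 and an $F$ satisfying Assumption 2, and let the $M_j$ be large enough. In each case below there are a regular family with error distribution $F$ and a constant $c>0$ such that, for all large $n$ and every estimator $\check g$,*
$$\sup_g P\Big(\sup_{|t|\le4}|\check g(t)-g(t)|\ge cR_n\Big)\ge c,$$
*where $g$ ranges over the family.*

(a) *$f$ has order $\alpha\ge2$, and $|f^{(j)}|\le Cf$ for $j\le\alpha$ outside some finite interval. Here $R_n$ is given by (6).*

(b) *$f$ is positive with $k\ge1$ continuous derivatives, and*
$$\int\frac{\sup_{|x|\le1}f^{(k)}(e+x)^2}{\inf_{|x|\le1}f(e+x)}\,de<\infty.$$
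*Here the links lie in $\mathcal G_k$ and $R_n=n^{-s/(2k+1)}$.*

Thus, under the conditions of (a), the minimax rate is (6), and ignorance of $F$ does not change it. Under the conditions of (b) and for integer $s$, the parametric rate is attainable over all regular families in $\mathcal G_k$ if and only if $s>k$.

The upper bounds for $g$ rest on a deterministic fact. For two links $g$ and $\tilde g$, put
$$\mu_y(t)=1\big(g(t)>y\big)-1\big(\tilde g(t)>y\big).$$
Fix a smooth $\chi$ with $0\le\chi\le1$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. A *bump of width $D$* at $t_0$ is a function $\phi(t)=(\chi Q)((t-t_0)/D)$, where $Q$ is a monic polynomial of degree less than $q$ with all its zeros in $[-1,1]$.

**THEOREM 5.** *Let $g$ and $\tilde g$ have Hölder norms of order $s$ at most $M$ on $[-T-2,T+2]$, and let $\Delta=\sup_{|t|\le T}|g-\tilde g|>0$. There are a level $|y|\le M$, a width $D\in[c\Delta^{1/s},1]$ and a bump $\phi$ of width $D$ at a point of $[-T-1,T+1]$ such that*
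$$\Delta\le C\,D^{s-1}\Big|\int\phi\,\mu_y\,dt\Big|.\tag{7}$$
*The constants $c,C>0$ depend only on $s$ and $M$.*

The right side of (7) is a smoothed coefficient of $\mu_y$, weighted as in a Hölder norm of order $-s$. So a function with $s$ derivatives is a Lipschitz function of its level sets, even after these have been integrated $s$ times. No condition is placed on critical points.

SKETCH OF THE PROOFS. The argument has four parts.

1. The criterion is $O_P(1)$ at the true pair. Hence the fitted and true measures agree to order $n^{-1/2}$ on the test functions, and the fit is consistent.
2. Comparing two levels near $y_0$ eliminates $\hat F$ and locates the crossings to order $n^{-1/2}$. Identity (3) then gives Theorem 1.
3. By (4), every $\mu_y$ is small after convolution with $f$.
4. A polynomial or a bump with the same signs as $\mu_y$ converts this into a bound on $\hat g-g$. A function with the signs of a given polynomial lies in the range of every convolution. A bump of width $D$ lies in the range at a cost of $D^{-\alpha}$ when $f$ has order $\alpha$.

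## 4. Examples and discussion of the assumptions.

After a translation, Assumption 4 holds for some $y_0$ for every nonconstant polynomial and for $t+2\sin t$. It holds for any link in $\mathcal G$ with nonzero derivative outside a finite interval, whatever its behavior inside. It also holds for any link in $\mathcal G$ with a unique, nondegenerate global minimum or maximum.

Table 1 gives the rates for some common errors. These include the normal, uniform and Cauchy laws used in the simulations of Ye and Duan.

TABLE 1. *Uniform rates for the link under Assumptions 1–4*

| Error | Order | Piecewise monotone link, $s\ge3$ | No bound on oscillation |
|---|---|---|---|
| Uniform, exponential | 1 | $n^{-1/2}$ | $n^{-1/2}$ for all $s\ge2$ |
| Laplace, triangular | 2 | $n^{-1/2}$ | $n^{-1/2}+(\log n/n)^{s/5}$, minimax |
| Gamma with integer shape $\alpha\ge2$ | $\alpha$ | $n^{-1/2}$ | (6), minimax |
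| Normal, logistic, Cauchy | none | $n^{-1/2}$ | no polynomial rate holds for all regular families |

The last entry follows from Theorem 4(b) by taking $k$ large.

Smoothness alone does not identify the model. Let $u$ be smooth with support in $[0,1]$, let $a_1,a_2>1$, and let $U$ be a Bernoulli$(1/2)$ variable independent of $\varepsilon_0$. The link $u(t)+u(t-a_1)$ with error $\varepsilon_0-a_2U$ gives the same data as the link $u(t)+u(t-a_2)$ with error $\varepsilon_0-a_1U$.

Ye and Duan need only a bounded design, because a monotone link can be extrapolated by splicing. This fails for general links. With Laplace errors and $Z\le1$, the excess of $Z+\varepsilon$ over 1, when positive, is an exponential variable $E$ independent of $Z$. The values of $g$ on $(1,\infty)$ then affect the data only through the law of $g(1+E)$.

## 5. Extensions.

Theorems 1–3 remain valid with an estimated index. Let $Z=X_1+\mathbf X_2\boldsymbol\beta$, with $\mathbf X_2$ bounded and $\varepsilon$ independent of the regressors. Suppose that the conditional density of $X_1$ given $\mathbf X_2$ is uniformly bounded away from zero on finite intervals. Form the bins using an $n^{-1/2}$-consistent $\hat{\boldsymbol\beta}$ from an independent sample. The data enter the proofs only through the bin counts and Lemma 1. That lemma is conditional on the regressors, and it needs only that each true index lies within $O(n^{-1/2})$ of its bin.

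We have not obtained limiting distributions, nor the exact rate in $\mathcal G_k$ for $s<k+1$. The minimization in (A3) is not convex, and we make no claim about its computation. The results do not cover additional noise in the response.

## APPENDIX

A level $y$ is *regular* for $g$ if $g'\ne0$ wherever $g=y$. Almost every level is regular, by Sard's theorem. For $g\in\mathcal G$ the regular levels form an open set, and each is crossed finitely often. The constants $c$ and $C$ may change from line to line.

We first reduce Theorems 1–3 to deterministic statements. By Assumption 1 and Chernoff's bound, there are $c_A>0$ and $A_n\to\infty$ such that, with probability tending to 1, $n_A\ge c_An$ for all $A\le A_n$. If also $\mathcal C_n(g,F)\le K$, the triangle inequality gives
$$\|P_{\hat g,\hat F}-P_{g,F}\|_A\le(2K+1)2^A(c_An)^{-1/2},\qquad A\le A_n.$$
By Lemma 1, it therefore suffices to prove the bounds, with $O$ in place of $O_P$, for arbitrary sequences of true pairs $(g,F)$ in the family and fitted pairs $(\tilde g,\tilde F)$ such that
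$$\|P_{\tilde g,\tilde F}-P_{g,F}\|_A=O(n^{-1/2})\quad\text{for every }A.\tag{8}$$
We suppress the index $n$ and may pass to subsequences.

**PROOF OF THEOREM 1.** *Step 1: convergence.* We may assume that $(g,F)$ converges to a pair $(g_\infty,F_\infty)$ in the family, and that $\tilde g\to\tilde g_\infty\in\mathcal G$. Since $s\ge2$, the derivatives also converge locally uniformly.

By (8), the fitted mass of $[0,1]\times(-j,j)$ is eventually close to 1 when $j$ is large. This mass is at most $\tilde F([-M_j-1,M_j])$. So the $\tilde F$ are tight, and we may assume that $\tilde F\to\tilde F_\infty$. Applying (8) to rectangles gives $P_{\tilde g_\infty,\tilde F_\infty}=P_{g_\infty,F_\infty}$.

By Lemma 2 the two limiting pairs are translates. The crossings of $y_0$ by $g_\infty$ are simple, so the translations in (A4) converge. After (A4), therefore, $\tilde g\to g_\infty$, and $\tilde g$ satisfies bounds of the form defining $\mathcal G$ with other constants.

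*Step 2: the crossings.* There is an interval $J=[y_0-\gamma,y_0+\gamma]$ with the following properties for large $n$. Both links cross each $y\in J$ the same number of times, once or twice. The crossings are $t_i(y)$ and $\tilde t_i(y)$, with $i=1$ the largest, and their slopes have common signs $\sigma_i$. These functions have bounded Hölder norms of order 2 and derivatives bounded away from zero.

Let $e_i=\tilde t_i-t_i$ and $\|e\|=\max_i\sup_J|e_i|$. Then $\|e\|\to0$ and $e_1(y_0)=0$.

For $y\in J$, the conditional distribution function of $Y$ is
$$G(y\mid z)=c_0+\sum_i\sigma_iF\big(t_i(y)-z\big),\qquad c_0\in\{0,1\}.$$
The fitted $\tilde G$ has the same form for almost every $z$, with the same $c_0$. Hence $\sum_j\sigma_j\tilde G(y\mid z-\tilde t_j(y'))$ is symmetric in $y,y'\in J$.

Integrate this symmetry against a fixed $w\in C_c^\infty$. Since $w$ is a mixture of indicators of intervals, (8) allows us to replace $\tilde G$ by $G$. With $W(x)=\int w(z)F(x-z)\,dz$ we obtain
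$$\sum_{i,j}\sigma_i\sigma_j\Big\{W\big(t_i(y)+\tilde t_j(y')\big)-W\big(\tilde t_i(y)+t_j(y')\big)\Big\}=O(n^{-1/2}).$$
Taylor's formula gives, uniformly in $y$ and $y'$,
$$\sum_{i,j}\sigma_i\sigma_j\,(w*f)\big(t_i(y)+t_j(y')\big)\,\{e_j(y')-e_i(y)\}=O(n^{-1/2}+\|e\|^2).\tag{9}$$

If $|y-y'|\ge\gamma$, the points $t_i(y)+t_j(y')$ are uniformly separated. Indeed, with two crossings, both $t_1-t_2$ and its derivative are bounded away from zero. By Lemma 4 we can fix four functions $w$ for which $w*f$ is uniformly close to $1,t,t^2,t^3$ on an interval containing these points. Then (9) is a small perturbation of a Vandermonde system, so each difference $e_j(y')-e_i(y)$ is $O(n^{-1/2}+\|e\|^2)$.

Given $y$, one end point $y'$ of $J$ is at distance at least $\gamma$ from both $y$ and $y_0$. Comparing with $e_1(y_0)=0$ and using $\|e\|\to0$, we get
$$\|e\|=O(n^{-1/2}).\tag{10}$$

*Step 3: the error distribution.* Let $v$ be supported in a fixed finite interval. Construct $\psi=\psi_0-\psi_++\psi_-$ and $\Omega$ as in Section 2, using the fitted link $\tilde g$. The three terms have the form (5) for a fixed $A$, and $\Omega\ge c$. Identity (3) holds for both $\tilde F$ and $F$, so
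$$\Omega\int v\,d(\tilde F-F)=(P_{\tilde g,\tilde F}-P_{g,F})\psi+(P_{g,F}-P_{\tilde g,F})\psi.$$

The first term is controlled by (8). For the second, note that $V(x)=\int v(x+e)f(e)\,de$ and its Lipschitz constant are at most $C\sup|v|$, and that
$$P_{g,F}\psi_0=\int V\big(\tilde t_1(g(t))-t\big)\,\omega(g(t))\,1\big(g(t)\in J\big)\,dt.$$
By (10), replacing $g$ by $\tilde g$ changes the domain by a set of measure $O(n^{-1/2})$. On the common domain, $|g-\tilde g|=O(n^{-1/2})$. For $\psi_\pm$ only the domain changes. The second term is thus $O(n^{-1/2}\sup|v|)$, and
$$\Big|\int v\,d(\tilde F-F)\Big|\le\begin{cases}Cn^{-1/2},&v\text{ the indicator of an interval},\\ Cn^{-1/2}\varpi(r),&|v|\le r,\ \operatorname{Lip}(v)\le1,\ n^{-1/3}\le r\le1.\end{cases}\tag{11}$$
The first line proves the first assertion.

Next let $v_0(e)=\int_0^11(\tilde g(z+e)>y_0)\,dz$. The same decomposition, applied to the rectangle $[0,1]\times(y_0,\infty)$, gives
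$$\int v_0\,d(\tilde F-F)=O(n^{-1/2}).\tag{12}$$
With one crossing, either $1(e>x)-v_0(e)$ or $1(e\le x)-v_0(e)$ has compact support and bounded variation. It is then a bounded mixture of indicators of intervals, so (11) and (12) give the second assertion. □

**PROOF OF THEOREM 2.** Let $M$ bound the Hölder norms of $g$ and $\tilde g$ on $[-T-2,T+2]$. By Step 1 and the growth bounds, there is a fixed $L\ge T+2$ such that $\mu_y$ vanishes outside $[-L,L]$ for $|y|\le M$ and large $n$. We claim that, for every fixed $A$,
$$\Big|\int(1_I*f)\,\mu_y\,dt\Big|\le Cn^{-1/2}\varpi(r)\tag{13}$$
whenever $|y|\le M$, $I\subset[-A,A]$, $|I|\le r$ and $n^{-1/3}\le r\le1$.

Let $v(e)=\int_I1(\tilde g(z+e)>y)\,dz$. By (4), the integral in (13) equals
$$(P_{g,F}-P_{\tilde g,\tilde F})\big(I\times(y,\infty)\big)+\int v\,d(\tilde F-F).$$
The function $v-|I|v_0$ is supported in a fixed interval, is bounded by $r$ and has Lipschitz constant at most 2. So (8), (11) and (12) prove (13).

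We may assume that $g\ne\tilde g$ somewhere in $[-T,T]$. Take $\Delta'$, $y$, $I$ and the distances $d_i$ from Lemma 3, with $y$ regular for both links on the whole line. Let $x_1,\dots,x_p$ be all the sign changes of $\mu_y$, and put $Q(t)=\prod_i(t-x_i)$. Then $Q\mu_y$ has one sign, and
$$\int|Q\mu_y|\,dt\ge2^{-p}\,|I|\,d_1\cdots d_p.\tag{14}$$

In case (a), note that $g$ crosses $y$ between any two points where $\mu_y$ has opposite signs. Hence $p$ is bounded. A sufficiently short interval in $[-L,L]$ contains at most one turning point, and so at most two crossings. Hence $d_3\ge c$. Since $s\ge3$, Lemma 3 gives $|I|d_1d_2\ge c\Delta'$.

In case (b), each link crosses $y$ at most $k+1$ times. So $\mu_y$ has compact support and total variation at most $2k+2$, which forces $p\le k$. Since $s\ge k+1$, Lemma 3 gives $|I|d_1\cdots d_k\ge c\Delta'$.

In both cases (14) is at least $c\Delta'$. Lemma 4 provides a $w$ with $(w*f)/Q\ge1/2$ on $[-L,L]$. This $w$ is a bounded mixture of indicators of intervals of length at most 1 in a fixed $[-A,A]$. By (13) with $r=1$,
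$$c\Delta'\le\int|Q\mu_y|\,dt\le2\Big|\int(w*f)\,\mu_y\,dt\Big|\le Cn^{-1/2}.\qquad\square$$

**PROOF OF THEOREM 3.** The proof of (13) made no assumption on turning points. We may assume that $\Delta=\sup_{|t|\le T}|g-\tilde g|\ge n^{-1/2}$. Take $y$, $D$ and $\phi$ from Theorem 5. Then $D\ge cn^{-1/4}$.

By Lemma 5, there is a finite signed measure $\nu$ with compact support such that $\nu*f^{(\alpha)}=\delta_0$ on $(-3L,3L)$. Hence $\phi=(\nu*\phi^{(\alpha)})*f$ on $[-L,L]$.

The function $\phi^{(\alpha)}$ is a mixture of indicators of intervals of length at most $2D$, with total weight $\int|\phi^{(\alpha+1)}|\le CD^{-\alpha}$. So (7) and (13) give
$$\Delta\le Cn^{-1/2}D^{s-\alpha-1/2}\{1+\log(1/D)\}^{1/2}.$$
If $s>\alpha+1/2$, the right side is $O(n^{-1/2})$. Otherwise $D\ge c\Delta^{1/s}$ yields $\Delta^{(\alpha+1/2)/s}\le C(\log n/n)^{1/2}$, which is (6). □

**PROOF OF THEOREM 4.** Choose a smooth link $g_*$ that satisfies Assumption 4, tends to infinity in absolute value and is constant on $[-4,-2]$. Take it nondecreasing, except in case (b) with $k$ odd, where it is nondecreasing to the left of $-3$ and nonincreasing to the right.

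Consider the links in $\mathcal G$, or in $\mathcal G_k$, with $g(0)=y_0$ and $\sup|g-g_*|\le\gamma$. For small $\gamma$ they form, with $F$, a regular family. It contains the links constructed below when the $M_j$ are large and $\kappa$ and $h$ are small.

We use two standard facts [Tsybakov (2009), Theorems 2.2 and 2.5]. Two hypotheses cannot be tested consistently if the $\chi^2$ divergence of one observation is $O(1/n)$. Nor can $N\to\infty$ hypotheses, if their divergences from a common one are at most $(\log N)/(10n)$. In either case, half the separation of the hypotheses is a lower bound for estimation.

(a) Take $S_\eta$ from Lemma 6 with $m=\alpha$, and set
$$g_{\eta,x}(t)=g_*(t)+\kappa h^s\chi(t+3)\,S_\eta\big((t-x)/h\big),\qquad x\in2\pi h\mathbb Z,\quad|x+3|\le1/4.$$
The link $g_{0,x}$ does not depend on $x$.

Rescale the response to $y=(Y-g_*(-3))/(\kappa h^s)$. The conditional laws under $g_{\eta,x}$ and $g_{0,x}$ differ only in their absolutely continuous parts on $|y|<1/2$. There the perturbed branches contribute $h\int f(x+h\tau-z)\,\Pi_{y,\eta}(d\tau)$ to the density $\mathsf p_\eta(y\mid z)$. Integrating by parts $m$ times gives
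$$\mathsf p_\eta(y\mid z)-\mathsf p_0(y\mid z)=(-h)^m\int K_{y,\eta}\big((e+z-x)/h\big)\,f^{(m)}(de).\tag{15}$$
By Minkowski's inequality, the $L^2(dz)$ norm of (15) is at most $Ch^{\alpha+1/2}$.

On the other hand, $\mathsf p_0(y\mid z)\ge h\sum_jf(t_j-z)$, where the $t_j$ run over a lattice of spacing $2\pi h$ in $[-7/2,-5/2]$. Since $f$ has bounded variation,
$$\mathsf p_0(y\mid z)\ge(2\pi)^{-1}F\big([-7/2,-5/2]-z\big)-Ch.$$
The difference (15) vanishes unless the support of $f$ comes within $Ch$ of $x-z$. For such $z$ in any fixed finite interval, the last display is at least $c$ when $h$ is small.

For large $|z|$, the tail condition gives $\mathsf p_0\ge cf(x-z)$ and $|\mathsf p_\eta-\mathsf p_0|\le Ch^{\alpha+1}f(x-z)$. The design density is bounded, so the $\chi^2$ divergence is at most $Ch^{2\alpha+1}$.

Fix $\eta>0$ and choose $N\ge c/h$ values of $x$ whose perturbations have disjoint supports. The corresponding links are $ch^s$ apart. Taking $h$ to be a small multiple of $(\log n/n)^{1/(2\alpha+1)}$ gives the second term of (6).

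For the first term, fix a small $h$. Since $\alpha\ge2$, $f$ is Lipschitz. Hence $|\mathsf p_\eta-\mathsf p_0|$ is at most $C\eta$ for all $z$, and at most $C\eta f(x-z)$ for large $|z|$. The divergence is at most $C\eta^2$ and the separation is at least $c\eta$. Take $\eta=n^{-1/2}$.

(b) Take $m=k$ and fix $\eta>0$. Let $\bar S_\eta$ equal $S_\eta$ on $[-1,k\pi+1]$. Continue it smoothly, without further turning points and independently of $\eta$, to the constant $-1$ on the left and $(-1)^k$ on the right. With $x=-3$, compare the link
$$g_*(t)+\kappa h^s\big\{\bar S_\eta\big((t-x)/h\big)-(-1)^k\big\}$$
with the one for $\eta=0$. Both have $k$ turning points, and they are $ch^s$ apart. Formula (15) still holds, and now
$$|\mathsf p_\eta-\mathsf p_0|\le Ch^{k+1}\sup_{|a|\le1}|f^{(k)}(x-z+a)|,\qquad\mathsf p_0\ge h\inf_{|a|\le1}f(x-z+a).$$
The divergence is at most $Ch^{2k+1}$. Take $h=n^{-1/(2k+1)}$. □

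**PROOF OF THEOREM 5.** Apply Lemma 3 and put $D=d_q$. Let
$$\phi(t)=\chi\big((t-t_0)/D\big)\prod\frac{t-x_i}{D},$$
where the product is over the sign changes $x_i$ at distance less than $D$ from $t_0$. There are fewer than $q$ of them, and $\phi\mu_y$ has one sign.

On $I$ the cutoff equals 1 and $|t-x_i|\ge d_i/2$. Any index $i<q$ absent from the product has $d_i=D$. Therefore
$$\Big|\int\phi\mu_y\,dt\Big|\ge c\,|I|\,d_1\cdots d_{q-1}D^{1-q}\ge c\,\Delta D^{1-s},$$
by (17). Also $D\ge d_1\ge c\Delta^{1/s}$. □

**LEMMA 1.** *$\mathcal C_n(g,F)=O_P(1)$ at the true pair, uniformly when the total variation of $f$ is bounded.*

PROOF. Condition on the design and let $\bar P=E\hat P$. Fix $A$ with $n_A>0$. Then $n^{1/2}\le n_A\le n$, and the first marginal of $\bar P$ on $[-A,A]$ is Lebesgue measure. In this proof, $C_A$ denotes a constant that grows at most polynomially in $A$.

The laws of $Y$ at two design points $z,z'$ are within $C|z-z'|$ in total variation. Hence $|(\bar P-P_{g,F})\psi|$ is at most $C_Ab$ on $\Psi_A$ and at most $C_Abr$ on $\Psi_{A,r}$.

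The summands of $\hat P\psi$ are independent, increasing in $\psi$ and bounded by $\sup|\psi|/n_A$. Their second moments sum to at most $\bar P\psi^2/n_A$. The bracketing inequality for independent variables [Massart (2007), Theorem 6.8] therefore gives the following. Suppose that a class is bounded by $U$, has $\bar P\psi^2\le\sigma^2$, and is covered for each $a$ by $\exp H(a)$ brackets of $L^2(\bar P)$ size $a$. Then, with probability at least $1-2\exp(-x)$,
$$n_A^{1/2}\sup|(\hat P-\bar P)\psi|\le C\Big\{\int_0^\sigma H(a)^{1/2}da+\sigma x^{1/2}+\frac{(U+\sigma)(H(\sigma)+x)}{n_A^{1/2}}\Big\}.\tag{16}$$

A Hölder ball of order $j$ on a finite interval has uniform entropy $O(a^{-1/j})$, and indicators of intervals have logarithmic bracketing entropy [van der Vaart and Wellner (1996)]. We apply (16) to three classes.

- For the rectangles, $U=1$, $\sigma=r^{1/2}$ and $H(a)\le C_A(1+\log(1/a))$.
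- For the other members of $\Psi_{A,r}$, take $U=\sigma=C_Ar$ and $H(a)\le C_A/a$.
- For $\Psi_A$, observe that for every $\lambda$, $e$ and $\eta$,
$$\bar P\{|\lambda(y)-z-e|\le\eta,\ |z|\le A\}\le2\eta\int\sup_{|z|\le A}f(t-z)\,dt\le C_A\eta.$$
Approximating $\lambda$ and the end points of $v$ to order $a^2$, and $\omega$ to order $a$, gives $H(a)\le C_A/a$. Here $U=\sigma=C_A$.

Use (16) with $x=x_0+A+\log(1/r)$, taking $r=1$ for $\Psi_A$. Since $r\ge n^{-1/3}$ and $n_A\ge n^{1/2}$, each right side is at most $C_A(1+x_0)\varpi(r)$. The exceptional probabilities sum over $A$ and $r$ to at most $C\exp(-x_0)$. Finally, $\sup_A2^{-A}C_A<\infty$. □

**LEMMA 2.** *Let $g,\tilde g\in\mathcal G$, let $g$ satisfy Assumption 4, and let $F,\tilde F$ be any distributions. If $P_{g,F}=P_{\tilde g,\tilde F}$, the two pairs are translates of each other.*

PROOF. Let $\Sigma_y=-\partial_t1(g(t)\le y)$, a distribution with compact support, and define $\tilde\Sigma_y$ likewise. Differentiate $G(y\mid z)=\tilde G(y\mid z)$ in $z$ and take Fourier transforms $\mathcal F$. Near the origin,
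$$\mathcal F\tilde\Sigma_y=\varrho\,\mathcal F\Sigma_y\quad\text{for all }y,$$
where $\varrho$ is a ratio of characteristic functions and $\varrho(0)=1$.

Choose an interval of levels near $y_0$ that are regular for both links. There $\Sigma_y=\sum_i\sigma_i\delta_{t_i(y)}$. Differentiating in $y$ shows that the positive measures $\Pi_y=\sum_i|t_i'(y)|\delta_{t_i(y)}$ and $\tilde\Pi_y$ satisfy the same relation.

The link $g$ has one crossing, or two with opposite signs. Hence $\delta_{t_1(y)}$ is a linear combination of $\Sigma_y$ and $\Pi_y$. It follows that $\varrho=\mathcal F\nu$ near the origin, for a signed measure $\nu$ with finite support and total mass 1. By analyticity, $\tilde\Sigma_y=\nu*\Sigma_y$ for all $y$, and $\tilde\Pi_y=\nu*\Pi_y$ on the chosen interval.

With two crossings, $t_1-t_2$ is strictly monotone. So we can pick $y$ for which the measures $\nu*\delta_{t_i(y)}$ have disjoint supports. The weights of $\tilde\Sigma_y$ are $\pm1$ and those of $\tilde\Pi_y$ are positive, so every weight of $\nu$ equals 1. Thus $\nu=\delta_c$ for some $c$.

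The entire function $\mathcal F\Sigma_{y_0}$ has isolated zeros, so $\tilde F$ is $F$ translated by $c$. Finally, $1(\tilde g(\cdot+c)\le y)-1(g\le y)$ is constant almost everywhere for each $y$, and the constant is zero because $G=\tilde G$. □

For the next lemma, let $y$ be regular for both links, so that $\mu_y$ is a step function, and let $\mu_y(t_0)\ne0$. Moving away from $t_0$ in either direction, record a *sign change* at the start of each nonzero step whose sign is opposite to that of the preceding nonzero step. Let $d_1\le d_2\le\cdots$ be the distances from $t_0$ to the sign changes, truncated at 1. Put $d_i=1$ if there are fewer than $i$ of them.

**LEMMA 3.** *Under the conditions of Theorem 5, there are $\Delta'\ge\Delta$, a point $|t_0|\le T+1$, an interval $I=[t_0,t^*]$ and an open interval of levels in $[-M,M]$ with the following property. For each regular $y$ among these levels, $\mu_y$ is constant and nonzero on $I$, and*
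$$d_1\ge\max\{2|I|,\,c(\Delta')^{1/s}\},\qquad|I|\,d_1\cdots d_{q-1}\,d_q^{\,s-q}\ge c\Delta'.\tag{17}$$
*The constant $c$ depends only on $s$ and $M$.*

PROOF. Let $u=g-\tilde g$, and start at a maximizer of $|u|$ on $[-T,T]$. If some point within $\kappa|u(t)|^{1/s}$ of the current point $t$ has a value of $|u|$ more than twice as large, move there. Since $|u|\le2M$, the radii sum to at most 1 for a small $\kappa=\kappa(s,M)$, and the process stops at some $t_0$.

Put $\Delta'=|u(t_0)|$. Exchanging the links if necessary, assume that $u(t_0)>0$. Within $\kappa(\Delta')^{1/s}$ of $t_0$ we have $|u|\le2\Delta'$. The interpolation inequality for Hölder norms then gives, on the same interval,
$$|u^{(j)}|\le C(\Delta')^{1-j/s},\qquad j\le q.\tag{18}$$
Hence $u\ge3\Delta'/4$ within $\rho=c(\Delta')^{1/s}\le1$ of $t_0$. No $\mu_y$ is negative there, so $d_1\ge\rho$.

Let $\bar g=(g+\tilde g)/2$. Let $t^*$ be the first point after $t_0$ at which $|\bar g-\bar g(t_0)|=\Delta'/4$, or $t_0+\rho/2$ if that comes earlier. Take $y$ on the same side of $\bar g(t_0)$ as $\bar g(t^*)$, or on either side if these are equal, with
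$$\Delta'/16<|y-\bar g(t_0)|<\Delta'/8.$$
Then $|\bar g-y|<3\Delta'/8$ on $I$, so $\tilde g<y<g$ and $\mu_y=1$ there. If $|I|=\rho/2$, (17) follows from $d_i\ge\rho$.

Otherwise $\bar g-y$ has a zero $r_0$ inside $I$. Suppose first that $\bar g(t_0)<y<\bar g(t^*)$. We splice the two links by setting
$$g^*(t)=\tilde g(t)+\zeta\big((t-t_0)/\rho\big)\,u(t),$$
where $\zeta$ is a fixed smooth function equal to 0 on $(-\infty,-1]$, to $1/2$ on $[-1/2,1/2]$ and to 1 on $[1,\infty)$. By (18) and Leibniz's rule, the Hölder norm of $g^*$ is at most $C$. Moreover, $g^*$ equals $\bar g$ on $I$, equals $g$ to the right of $t_0+\rho$, and equals $\tilde g$ to the left of $t_0-\rho$.

Let $x_1<x_2<\cdots$ be the sign changes to the right of $t_0$. We have $g^*(t^*)>y$. Just after $x_1$ we have $\mu_y=-1$, so $g^*=g<y$. Just after $x_2$ we have $g^*>y$, and so on. Hence $g^*-y$ has a zero in each of $(t^*,x_1],(x_1,x_2],\dots$.

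On the left, $g^*(t_0)<y$, while $g^*=\tilde g>y$ just beyond the first sign change. The same alternation follows. If instead $\bar g(t^*)<y<\bar g(t_0)$, the argument applies with $1-\zeta$ in place of $\zeta$.

Thus $g^*-y$ has distinct zeros $r_0,r_1,\dots$ with $|r_0-t_0|\le|I|$ and $|r_i-t_0|\le d_i$, one for each $d_i<1$. We now expand $g^*(t_0)-y$ by Newton's interpolation formula.

If exactly $p<q$ of the $d_i$ are less than 1, the divided difference $g^*[r_0,\dots,r_p,t_0]$ is bounded. Then
$$\Delta'/16\le|g^*(t_0)-y|\le C|I|\,d_1\cdots d_p,$$
which is (17).

If $d_q<1$, then $g^*[r_0,\dots,r_q]=0$. Both this divided difference and $g^*[r_0,\dots,r_{q-1},t_0]$ are values of $(g^*)^{(q)}/q!$ within $d_q$ of $t_0$. The latter is therefore at most $Cd_q^{s-q}$ in absolute value, and
$$\Delta'/16\le|g^*(t_0)-y|\le C|I|\,d_1\cdots d_{q-1}\,d_q^{\,s-q}.\qquad\square$$

**LEMMA 4.** *Fix $N$, $L$ and a density $f_\infty$. For every $\eta>0$ there are $w_0,\dots,w_N\in C_c^\infty$ such that $w_j*f$ is within $\eta$ of $t^j$ in $C^N[-L,L]$, for all densities $f$ in a weak neighborhood of $f_\infty$.*

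*If $\eta$ is small, then for every monic $Q$ of degree $p\le N$ with $p$ distinct zeros in $[-L,L]$, some combination $w$ of the $w_j$, with uniformly bounded coefficients, satisfies $(w*f)/Q\ge1/2$ on $[-L,L]$.*

PROOF. A continuous functional on $C^N[-L,L]$ is a distribution with compact support. If it annihilates every $w*f_\infty$, its entire Fourier transform vanishes near the origin, so it is zero. The Hahn–Banach theorem gives the $w_j$. The map $f\mapsto w_j*f$ is weakly continuous into $C^N[-L,L]$, which proves the first claim.

Let $\mathcal S$ be the linear map $t^j\mapsto w_j*f$, and let $\mathcal I$ be Lagrange interpolation at the zeros of $Q$. By Newton's formula, $\mathcal I$ is bounded on $C^N[-L,L]$, uniformly in the zeros. Hence $\mathcal{IS}$ is within $C\eta$ of the identity on polynomials of degree less than $p$, and $\mathcal{IS}Q=O(\eta)$.

There is thus a polynomial $R=O(\eta)$ of degree less than $p$ such that $\phi=\mathcal S(Q+R)$ vanishes at the zeros of $Q$. The quotient $\phi/Q$ is a divided difference of order $p$. It is therefore a value of $\phi^{(p)}/p!=1+O(\eta)$. □

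**LEMMA 5.** *If $f$ has order $\alpha$, then for every $L$ there is a finite signed measure $\nu$ with compact support such that $\nu*f^{(\alpha)}=\delta_0$ on $(-L,L)$.*

PROOF. For continuous $u$ vanishing outside $(-L,L)$, let
$$\mathcal Tu(z)=\int u(z+e)\,f^{(\alpha)}(de).$$
We use supremum norms. The part of $\mathcal T$ due to the point masses is bounded below, because $u$ is recovered from it by a recursion with a bounded number of steps, starting at one end of the support. The part due to the integrable function is compact, by the Arzelà–Ascoli theorem. Also $\mathcal T$ is injective, since $\mathcal Fu$ is entire. An injective compact perturbation of an operator that is bounded below is itself bounded below.

As $|z|\to\infty$, $\mathcal Tu(z)\to0$ uniformly over $\sup|u|\le1$. Hence $|u(0)|\le C\sup_{|z|\le A}|\mathcal Tu(z)|$ for some $A$. The Hahn–Banach and Riesz theorems give a measure $\nu$ on $[-A,A]$ with $u(0)=\int\mathcal Tu\,d\nu$ for all such $u$. This is the claim. □

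**LEMMA 6.** *Fix $m\ge1$. For small $\eta\ge0$ there are functions $S_\eta(t)$, smooth in $(\eta,t)$, with $S_0=\sin$ and $\sup|S_\eta-S_0|\ge\eta/2$, that have the following properties.*

(i) *$S_\eta=\sin$ outside the intervals $|t-i\pi|<\pi/6$, $0\le i\le m$. It maps each of these diffeomorphically onto $(-1/2,1/2)$, with inverse $\tau_i(\cdot,\eta)$.*

(ii) *Let $\Pi_{y,\eta}=\sum_i|\partial_y\tau_i(y,\eta)|\,\delta_{\tau_i(y,\eta)}$. Then $\Pi_{y,\eta}-\Pi_{y,0}$ is the $m$th derivative of a uniformly bounded function $K_{y,\eta}$ supported in $[-1,m\pi+1]$.*

PROOF. We have $\tau_i(y,0)=i\pi+(-1)^i\arcsin y$. Put $\tau_0(y,\eta)=\tau_0(y,0)+\eta\chi(4y)$, and determine $\tau_1,\dots,\tau_m$ from
$$\sum_{i=0}^m(-1)^i\tau_i(y,\eta)^j=\sum_{i=0}^m(-1)^i\tau_i(y,0)^j,\qquad j=1,\dots,m.$$
The Jacobian is a nonzero multiple of a Vandermonde determinant. For small $\eta$, the implicit function theorem gives smooth solutions that are strictly monotone in $y$ and unperturbed for $|y|\ge1/4$. Their inverses define $S_\eta$. Since $S_\eta(\eta)=0$, the separation is at least $\sin\eta\ge\eta/2$.

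Differentiating the equations in $y$ shows that $\Pi_{y,\eta}-\Pi_{y,0}$ annihilates the polynomials of degree less than $m$. Its $m$-fold integral is the required $K_{y,\eta}$. □

## REFERENCES

BOYSEN, L., BRUNS, S. and MUNK, A. (2009). Jump estimation in inverse regression. *Electron. J. Stat.* **3** 1322–1359.

CHEN, S. (2002). Rank estimation of transformation models. *Econometrica* **70** 1683–1697.

CHIAPPORI, P.-A., KOMUNJER, I. and KRISTENSEN, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* **188** 22–39.

COLLING, B. and VAN KEILEGOM, I. (2019). Estimation of fully nonparametric transformation models. *Bernoulli* **25** 3762–3795.

DELAIGLE, A., HALL, P. and QIU, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. Roy. Statist. Soc. Ser. B* **68** 201–220.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

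HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

HOROWITZ, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64** 103–137.

KREIN, M. G. and NUDEL'MAN, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc., Providence.

MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

MEISTER, A. (2009). *Deconvolution Problems in Nonparametric Statistics*. Springer, Berlin.

MEISTER, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. *J. Multivariate Anal.* **101** 1179–1189.

SCHENNACH, S. M. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. *Ann. Statist.* **41** 1642–1668.

SHEN, X. and MEINSHAUSEN, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. Roy. Statist. Soc. Ser. B* **87** 653–677.

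TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WOLFOWITZ, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28** 75–88.

XU, G., LIU, H., TONG, L. and KAILATH, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.

YE, J. and DUAN, N. (1997). Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models. *Ann. Statist.* **25** 2682–2717.
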